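\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Def}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{On polynomial test functions in the LP formulation of discounted control problems for jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost when the LP formulation of a discounted control problem for jump-diffusions on $\R^N$ is tested only against polynomials of degree $n$. Suppose the data are bounded and Lipschitz and the moments of the jumps are dominated by a log-convex sequence $m_k$. For Lipschitz value functions the error is $O(1/\Lambda_n)$, where $\Lambda_n=\sum_{k\le n}(k\max_{j\le k}m_j^{1/j}/j)^{-1}$. For every such sequence, a single one-dimensional problem attains this order for all $n$. In particular, a gap can persist in the limit even when the jumps satisfy Carleman's condition. For a bounded-velocity follower problem with quadratic cost and no jumps, the error is asymptotic to $\pi^4/(48\log^2n)$.
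\end{abstract}

\section{Introduction}

This paper is concerned with the limits of the linear programming (LP) approach to stochastic optimal control. In that approach one minimizes the cost over measures that satisfy Dynkin's identity for a class of test functions; see Bhatt and Borkar \cite{bb}, Kurtz and Stockbridge \cite{ks} and Buckdahn et al.\ \cite{bgq}. For discounted jump-diffusions on $\R^N$ with bounded Lipschitz data, Serrano \cite{serrano} showed that the LP value equals the value function $V$ when all $\mathcal C^2$ test functions of \emph{polynomial growth} are used. We ask whether this can be improved to \emph{polynomials}, and how close to $V$ the value $\rho_n$ obtained with degree $n$ must be.

Polynomials are the test functions used in moment methods, as in Helmes et al.\ \cite{hrs}. Lasserre et al.\ \cite{lpz} proved convergence of such methods for some uncontrolled diffusions under moment determinacy. Lamperski et al.\ \cite{lgs} obtained increasing lower bounds for controlled jump-diffusions. Rates for the moment--sum-of-squares (SOS) hierarchy in deterministic control on compact sets are due to Korda et al.\ \cite{khj} and Schlosser et al.\ \cite{stl}, the latter being a power of the degree. For static problems, Henrion \cite{henrion} replaced compactness by Carleman's condition.

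The closest quantitative results on unbounded domains concern approximation with respect to one given measure. The rate $1/\log n$ for the weight $e^{-|x|}$ is studied by Freud et al.\ \cite{fgr}, Lubinsky \cite{lub} and Bizeul and Klartag \cite{bk}. Koehler and Wu \cite{kw} obtained $L^2$ rates from a quantitative Denjoy--Carleman theorem, an idea that we also use. The LP problem requires more: estimates that are uniform over all feasible measures or, dually, polynomials that satisfy a degenerate nonlocal inequality at every point.

We prove three results which, as far as we know, are new. First, we bound $V-\rho_n$ for bounded Lipschitz data in terms of an explicit sum $\Lambda_n$ formed from bounds on the moments of the jumps. Second, for every log-convex sequence of moment bounds, we show by an example that this estimate has the right order for Lipschitz value functions. So the method converges on the whole class if and only if $\Lambda_n\to\infty$, a condition strictly stronger than Carleman's. Third, we find the exact asymptotic error in an instance of the follower problem of Bene\v{s} et al.\ \cite{bsw}. That problem is one-dimensional and non-degenerate and has polynomial data, yet accuracy $\eps$ requires degree $\exp\big((1+o(1))\pi^2/\sqrt{48\eps}\big)$.

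The paper is arranged as follows. Section 2 sets up the control problem and the linear programs and states the results. Section 3 proves the upper bound, by a version of Krylov's regularization that produces band-limited sub-solutions. Section 4 contains the matching example, and Section 5 treats the follower problem.

\section{Optimal control problem and polynomial LP formulation}

Let $W$ be a $d$-dimensional Brownian motion and $\tilde\Pi$ an independent compensated Poisson random measure with intensity $\nu(dz)\,dt$, where $z\in E=\R^N\setminus\{0\}$. A control is a process with values in a compact metric space $U$ that is predictable for the augmented filtration of $(W,\tilde\Pi)$. For a discount rate $c>0$ consider
\begin{gather*}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t+\int_E\eta(X_{t-},u_t,z)\,\tilde\Pi(dz,dt),\qquad X_0=x,\\
V(x):=\inf_u\Exp\int_0^\infty e^{-ct}h(X_t,u_t)\,dt .
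\end{gather*}
Fix a positive sequence $(m_k)_{k\ge0}$ with
\begin{equation}\label{m}
m_0=m_1=1,\qquad m_k^2\le m_{k-1}m_{k+1}.
\end{equation}
We use the following conditions, with some $K\ge1$.
\begin{itemize}
\item[(A1)] The maps $b$, $\sigma$ and $(x,u)\mapsto\eta(x,u,\cdot)\in L^2(\nu)$ are continuous and $K$-Lipschitz in $x$, and $|b|,|\sigma|\le K$. Matrices carry the Hilbert--Schmidt norm.
\item[(A2)] $\int_E|\eta(x,u,z)|^k\,\nu(dz)\le K^km_k$ for all $x$, $u$ and $k\ge2$.
\item[(A3)] The cost $h$ is continuous and $K$-Lipschitz in $x$, and $|h|\le K$.
\end{itemize}
Condition (A2) holds for some sequence \eqref{m} as soon as each of these moments is bounded in $(x,u)$. The generator of the state equation is
\[
L^uf(x)=b\cdot Df+\tfrac12\Tr[\sigma\sigma^*D^2f]+\int_E\{f(x+\eta)-f(x)-\eta\cdot Df(x)\}\,\nu(dz).
\]

For $1\le n\le\infty$ let $\Pol_n$ be the space of polynomials of degree at most $n$. Let $\M_n(x)$ be the set of non-negative measures on $\R^N\times U$ that integrate $\Pol_n$ and satisfy
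\begin{equation}\label{constraint}
\int(cf-L^uf)(y)\,\mu(dy,du)=f(x),\qquad f\in\Pol_n .
\end{equation}
The primal program of degree $n$ and its dual have the values
\begin{align*}
\rho_n(x)&:=\inf\Big\{\int h\,d\mu:\ \mu\in\M_n(x)\Big\},\\
\rho_n^*(x)&:=\sup\{f(x):\ f\in\Pol_n,\ cf-L^uf\le h(\cdot,u)\text{ for all }u\in U\}.
\end{align*}
These are the programs of \cite{serrano} with $\Pol_n$ as the space of test functions. Any SOS certificate with a test polynomial of degree $n$ is feasible for the dual, so lower bounds on $V-\rho_n^*$ apply to such certificates. Put
\[
\ell_k:=\max_{1\le j\le k}\frac{m_j^{1/j}}{j},\qquad \Lambda_n:=\sum_{k=1}^n\frac1{k\ell_k}.
\]
Since $\ell_k\ge\ell_1=1$, we have $1\le\Lambda_n\le1+\log n$. We can now state the main results.

\begin{theorem}\label{upper}
Assume \textup{(A1)--(A3)}. Then $V$ is $\alpha$-H\"older for every $\alpha\in(0,1]$ with $\alpha(K+K^2)<c$. Whenever $V$ is $\alpha$-H\"older with $\alpha\in(0,1]$, there is $C$ such that
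\[
0\le V(x)-\rho_n(x)\le V(x)-\rho_n^*(x)\le C\Lambda_n^{-\alpha},\qquad x\in\R^N,\ n\ge1 .
\]
\end{theorem}

\begin{theorem}\label{lower}
For every sequence \eqref{m} and every $c>0$ there are $\kappa>0$ and a one-dimensional problem satisfying \textup{(A1)--(A3)}, with Lipschitz value function, such that
\[
V(0)-\rho_n(0)\ge\kappa/\Lambda_n,\qquad 1\le n\le\infty .
\]
Its coefficients $b,\sigma,\eta$ are independent of $x$ and polynomial in $u\in U\subset\R^2$. The same inequality holds for these dynamics with an unbounded cost that is a quadratic polynomial in $(x,u)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix a sequence \eqref{m}. Then $\rho_n\to V$ for all problems satisfying \textup{(A1)--(A3)} if and only if $\Lambda_\infty=\infty$. There is a problem satisfying the hypotheses of \cite{serrano} whose jump sizes obey Carleman's condition and for which $\rho_\infty(0)<V(0)$.
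\end{corollary}

For jump sizes with an exponential moment one can take $m_k=k!$, and the sharp rate for Lipschitz $V$ is $1/\log n$. If $m_k^{1/k}\asymp k\log^\beta k$, the rate is $(\log n)^{\beta-1}$ for $0\le\beta<1$ and $1/\log\log n$ for $\beta=1$, while convergence can fail for $\beta>1$. We do not claim that Theorem \ref{upper} is sharp when $\alpha<1$.

The maximum in $\ell_k$ accounts for reaching a distant point by many moderate jumps. A similar monotonicity requirement appears in Rudin's theorem on division in Denjoy--Carleman classes \cite{rudin}.

The last result shows that logarithmic rates also occur without jumps, degeneracy or rough data.

\begin{theorem}\label{follower}
Let $N=1$, $dX_t=u_t\,dt+\sqrt2\,dW_t$, $U=[-1,1]$, $h(x,u)=x^2$ and $c=2$. Then, as $n\to\infty$,
\[
V(0)-\rho_n(0)\ \sim\ V(0)-\rho_n^*(0)\ \sim\ \frac{\pi^4}{48\log^2n}.
\]
\end{theorem}

In the proofs, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem, but not on $n$, $x$, $\mu$ or the test function. The \emph{spectrum} of a function is the support of its distributional Fourier transform, where $\hat g(\xi)=\int g(y)e^{-i\xi\cdot y}dy$.

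\section{Band-limited sub-solutions and Krylov regularization}

Throughout this section (A1) and (A2) hold. The assumptions are invariant under translation, so we take the initial point of the linear programs to be $0$ and write $\M_n=\M_n(0)$.

\begin{lemma}\label{moments}
The discounted occupation measure of every control belongs to $\M_\infty$. If $\mu\in\M_n$, then $c\mu$ is a probability measure and
\begin{equation}\label{mom}
c\int|y|^k\,d\mu\le(Ck\ell_k)^k\qquad\text{for even }k,\ 2\le k\le n.
\end{equation}
If $h$ is continuous, bounded below and of polynomial growth, then $\rho_n^*\le\rho_n\le V$, and $\rho_{n-2}\le\rho_n^*$ for $4\le n<\infty$.
\end{lemma}

\begin{proof}
For even $k$ let $A=C_0k\ell_k$ and $f_k(y)=(A^2+|y|^2)^{k/2}$. As a polynomial in $t$, $f_k(y+tv)$ has coefficients dominated in modulus by those of $(\sqrt{A^2+|y|^2}+t|v|)^k$. For $1\le j\le k$, the coefficient of $t^j$ is therefore at most
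\[
\binom kj\Big(\frac{|v|}A\Big)^jf_k(y)\le\Big(\frac{e|v|}{C_0\,j\ell_k}\Big)^jf_k(y).
\]
Apply this with $v=b$, with the columns of $\sigma$, and with $v=\eta$. Since $m_j\le(j\ell_k)^j$, for large $C_0$ we get
\begin{equation}\label{lyap}
L^uf_k\le2f_k\sum_{j\ge1}(eK/C_0)^j\le\tfrac c2f_k .
\end{equation}
By It\^o's formula and localization, $\Exp f_k(X_t)\le e^{ct/2}f_k(0)$ for every even $k$. Hence Dynkin's formula applies to $e^{-ct}f(X_t)$ for each polynomial $f$, and letting $t\to\infty$ gives \eqref{constraint} for the occupation measure. Thus $\rho_n\le V$. Taking $f=1$ and $f=f_k$ in \eqref{constraint} gives the mass of $\mu$ and \eqref{mom}. The inequality $\rho_n^*\le\rho_n$ is immediate.

It remains to prove $\rho_{n-1}\le\rho_n^*$ for even $n$. In the finite-dimensional space $\Pol_n^*\times\R$, consider the convex cone of pairs $(f\mapsto\int(cf-L^uf)\,d\mu,\ r)$, where $\mu\ge0$ has finite support and $r\ge\int h\,d\mu$. Its closure contains $(\delta_0,\rho_n^*(0))$. Otherwise separation gives $f\in\Pol_n$ and $\lambda\ge0$ with $cf-L^uf\le\lambda h$ and $f(0)>\lambda\rho_n^*(0)$. This contradicts the definition of $\rho_n^*$ if $\lambda>0$, and it contradicts $\M_n\neq\emptyset$ if $\lambda=0$.

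So there are measures $\mu_i$ that satisfy \eqref{constraint} in the limit and have $\limsup\int h\,d\mu_i\le\rho_n^*(0)$. By \eqref{lyap}, their masses and $n$-th moments are bounded. For a polynomial $f$, the function $L^uf(y)$ is continuous in $(y,u)$, because $\eta$ is continuous in each $L^j(\nu)$, $j\ge2$, by interpolation. A weak limit point of $(\mu_i)$ therefore lies in $\M_{n-1}$, and its cost is at most $\rho_n^*(0)$.
\end{proof}

The next lemma is a form of Bang's quantitative Denjoy--Carleman theorem \cite{bang}. We include the short proof.

\begin{lemma}\label{bang}
Let $M_0,\dots,M_n>0$ be such that $a_k=M_{k-1}/M_k$ is non-increasing, and put $t_j=\frac14\sum_{k=j+1}^na_k$ for $0\le j\le n$. Let $F\in\mathcal C^n[0,T]$ satisfy $|F^{(k)}|\le M_k$ for $k\le n$ and $F^{(k)}(0)=0$ for $k<n$. Then $|F|\le2^{-j}M_0$ on $[0,T\wedge t_j]$.
\end{lemma}

\begin{proof}
We show by downward induction on $j$ that $|F^{(k)}|\le2^{k-j}M_k$ on $[0,T\wedge t_j]$ for all $k\le j$. This is clear if $j=n$ or $k=j$. If $k<j$ and $t_{j+1}\le t\le T\wedge t_j$, a second downward induction, on $k$, gives
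\[
|F^{(k)}(t)|\le2^{k-j-1}M_k+\tfrac14a_{j+1}2^{k+1-j}M_{k+1}\le2^{k-j}M_k.\qedhere
\]
\end{proof}

For $\mu\in\M_n$, we measure the failure of \eqref{constraint} on other test functions by
\[
\Def(f):=\int(cf-L^uf)\,d\mu-f(0),\qquad F(\xi):=\Def(e^{i\xi\cdot y}).
\]

\begin{lemma}\label{fourier}
If $n<\infty$, $\Lambda_n\ge3$ and $\mu\in\M_n$, then $|F(\xi)|\le Ce^{-\kappa\Lambda_n}$ for $|\xi|\le\kappa\Lambda_n$.
\end{lemma}

\begin{proof}
Replacing $n$ by $n-1$ if necessary, we may suppose that $n$ is even and $\Lambda_n\ge2$. The sequence
\[
M_k=\max\Big\{K^km_k,\ c\int|y|^kd\mu\Big\},\qquad0\le k\le n,
\]
is log-convex with $M_0=1\le M_1$. Hence $M_jM_{k-j}\le M_k$ and $M_{k-1}\le M_k$. Carleman's inequality $\sum(a_1\cdots a_k)^{1/k}\le e\sum a_k$ and \eqref{mom} give
\[
S:=\sum_{k=1}^n\frac{M_{k-1}}{2M_k}\ge\frac1{2e}\sum_{k=1}^nM_k^{-1/k}\ge\kappa\sum_{k\le n,\ k\text{ even}}\frac1{k\ell_k}\ge\frac\kappa2(\Lambda_n-1).
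\]

Fix a unit vector $\omega$. We have $(c-L^u)e^{it\omega\cdot y}=e^{it\omega\cdot y}a(y,u,t)$, where
\[
a=c-it\,b\cdot\omega+\tfrac12t^2|\sigma^*\omega|^2-\int_E(e^{it\omega\cdot\eta}-1-it\omega\cdot\eta)\,d\nu .
\]
By (A2), $|\partial_t^ja|\le C(1+t^2)K^jm_j$ for all $j\ge0$. Leibniz's rule now bounds the $k$-th derivative of $t\mapsto F(t\omega)$ by $C(1+S^2)2^kM_k$ on $[0,S]$, for $k\le n$. At $t=0$ this derivative equals $\Def((i\omega\cdot y)^k)=0$.

Apply Lemma \ref{bang} with $j=\lfloor S\rfloor$. Each term of $S$ is at most $\frac12$, so $t_j\ge S/8$. Thus $|F(t\omega)|\le C(1+S^2)2^{-S}$ on $[0,S/8]$.
\end{proof}

\begin{lemma}\label{band}
Let $n\ge4$, $\mu\in\M_n$ and $\tau\ge1$, and suppose $|F(\xi)|\le\eps$ for $|\xi|\le\tau+1$. If $g$ has spectrum in $\{|\xi|\le\tau\}$ and $|g(y)|\le1+|y|^2$, then
\[
|\Def(g)|\le C(\tau^{-3}+\eps\tau^{6N+10}).
\]
\end{lemma}

\begin{proof}
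Take a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in the unit ball. Put $R=\tau^5$ and $g_R=g\,\chi(\cdot/R)$. Then $\hat g_R$ is supported in $\{|\xi|\le\tau+1\}$ and bounded by $CR^{N+2}$. Fourier inversion gives $|\Def(g_R)|\le C\eps\tau^NR^{N+2}$.

The function $g$ equals its convolution with a fixed Schwartz kernel rescaled by $\tau$, so $|D^jg|\le C\tau^2(1+|y|^2)$ for $j\le2$. It follows that $g-g_R$ and its first two derivatives are bounded by $C\tau^2(1+|y|)^3/R$. By Taylor's formula and (A2), so is $(c-L^u)(g-g_R)$. Now \eqref{mom} with $k=4$ gives $|\Def(g-g_R)|\le C\tau^{-3}$.
\end{proof}

Krylov's method \cite{krylov,jkl} averages translates of a sub-solution over a small ball. A kernel with compact spectrum cannot have compact support, so we have to control translates of every size. A sup-convolution does this.

\begin{lemma}\label{krylov}
Assume also \textup{(A3)} and that $V$ is $\alpha$-H\"older. For each $\tau\ge1$ there is a smooth $g$ with spectrum in $\{|\xi|\le\tau\}$ such that
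\[
|g-V|\le C\tau^{-\alpha},\qquad cg-L^ug\le h(\cdot,u)+C\tau^{-\alpha}\quad(u\in U).
\]
\end{lemma}

\begin{proof}
Let $\eps=1/\tau$ and $V^\eps(x)=\max_y\{V(y)-\eps^{\alpha-2}|x-y|^2\}$. A maximizer satisfies $|x-y|\le C\eps$, so $0\le V^\eps-V\le C\eps^\alpha$.

Fix $x,\zeta\in\R^N$ and $u\in U$, and let $y$ be a maximizer for $V^\eps(x-\zeta)$. Let $X$ and $Y$ start from $x$ and $y$ with the constant control $u$, and put $\Delta=X-\zeta-Y$. Then $|\Delta_0|\le C\eps$, and It\^o's formula gives $\frac d{dt}\Exp|\Delta_t|^2\le C(\Exp|\Delta_t|^2+|\zeta|^2)$. Hence, for $t\le1$,
\[
\Exp|\Delta_t|^2\le|\Delta_0|^2+Ct(\eps^2+|\zeta|^2).
\]
The dynamic programming principle (see e.g.\ \cite{pham}) gives
\[
V(y)\le\Exp\Big[\int_0^te^{-cs}h(Y_s,u)\,ds+e^{-ct}V(Y_t)\Big].
\]
Here $\Exp\,e^{-cs}h(Y_s,u)\le h(x,u)+C(\eps+|\zeta|+\sqrt t)$. Also $V(Y_t)\le V^\eps(X_t-\zeta)+\eps^{\alpha-2}|\Delta_t|^2$, with equality at $t=0$. Combining these facts, we obtain
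\[
V^\eps(x-\zeta)-e^{-ct}\Exp V^\eps(X_t-\zeta)\le t\big[h(x,u)+C\sqrt t+C\eps^\alpha(1+|\zeta|^2/\eps^2)\big].
\]

Let $\phi\ge0$ be a Schwartz function with integral one and spectrum in the unit ball. Put $\phi_\eps=\eps^{-N}\phi(\cdot/\eps)$ and $g=V^\eps*\phi_\eps$, so that $|g-V|\le C\eps^\alpha$. The process $X$ does not depend on $\zeta$. We may therefore integrate the last inequality against $\phi_\eps(\zeta)\,d\zeta$, divide by $t$ and let $t\to0$, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Two solutions with the same control satisfy $\Exp|X_t-Y_t|^2\le e^{2(K+K^2)t}|x-y|^2$. Together with $|h(x,u)-h(y,u)|\le2K|x-y|^\alpha$, this gives the H\"older continuity.

The constant $-K/c$ is feasible for the dual, so $V-\rho_n^*\le2K/c$, and we may suppose that $\Lambda_n$ is large. Take $g$ from Lemma \ref{krylov} with $\tau=\kappa\Lambda_n-1$, where $\kappa$ is as in Lemma \ref{fourier}. For every $\mu\in\M_n$, Lemmas \ref{fourier} and \ref{band} give $|\Def(g)|\le C\tau^{-3}$. Therefore
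\[
\int h\,d\mu\ge g(0)+\Def(g)-C\tau^{-\alpha}\ge V(0)-C\Lambda_n^{-\alpha}.
\]
This bounds $V-\rho_n$. The bound for the dual follows from $\rho_n^*\ge\rho_{n-2}$ and $\Lambda_{n-2}\ge\Lambda_n-2$.
\end{proof}

\section{Weighted approximation and the lower bound}

Given the sequence \eqref{m}, define
\[
Q(z):=\sup_{k\ge0}\log\frac{z^k}{m_k}\in[0,\infty],\qquad\nu(dz):=\tfrac12e^{-3Q(z)}\,dz\quad\text{on }(0,\infty).
\]
The function $Q$ is non-decreasing, vanishes on $(0,1]$ and satisfies $Q(z)\ge\log z$. Hence
\begin{equation}\label{numom}
\int z^k\,\nu(dz)\le\frac{m_k}2\int_0^\infty e^{-2Q}\,dz\le m_k,\qquad k\ge0 .
\end{equation}
Let $Z$ be the compound Poisson process with L\'evy measure $\nu$, and let $\beta=\int(1-e^{-z})\,d\nu$. The controller chooses a direction and a speed, $u=(s,v)\in U:=\{-1,1\}\times[1,3]$, and
\begin{equation}\label{example}
dX_t=s_t(v_t\,dt+dZ_t),\qquad h(x,s,v)=(c+v+\beta)e^{-|x|}.
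\end{equation}
Thus $\eta=sz$, $\sigma=0$ and $b=s(v+\int z\,d\nu)$. Conditions (A1)--(A3) hold. The value function is Lipschitz because the coefficients do not depend on $x$.

Let $w_+$ be the density of $\int_0^\infty e^{-ct}\,\mathbb P(2t+Z_t\in dy)\,dt$, and put $w(y)=\frac12w_+(|y|)$. We first show that this weight is not too small.

\begin{lemma}\label{weight}
The function $q=\log^+(1/w)$ satisfies $q(y)\le C(1+|y|)$ and
\[
\int_1^nq(y)\,y^{-2}\,dy\le C\Lambda_n.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the mass of $\nu$, $p_0(y)=\frac12e^{-(c+\lambda)y/2}\mathbf 1_{y\ge0}$ and $p_1=p_0*\nu$. Taking Laplace transforms shows that $w_+=\sum_{i\ge0}p_0*p_1^{*i}$. The term $i=0$ gives the first assertion. We claim that
\begin{equation}\label{many}
q(y)\le Cy\,\frac{1+Q(r)}r\qquad\text{whenever }1\le r\le y .
\end{equation}
For $r<6$ this follows from the first assertion. For $r\ge6$ let $i=\lceil2y/r\rceil$, so that $r/3\le y/i\le r/2$. In the integral
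\[
p_0*p_1^{*i}(y)=\int p_0(t_0)p_1(t_1-t_0)\cdots p_1(y-t_{i-1})\,dt_0\cdots dt_{i-1},
\]
restrict each $t_l$ to $[ly/i,\ ly/i+1]$. All arguments of $p_1$ then lie in $[1,r]$, where $p_1\ge\kappa e^{-3Q(r)}$. Thus $w_+(y)\ge p_0(1)(\kappa e^{-3Q(r)})^i$, which proves \eqref{many}.

Given $k\ge1$, choose $j\le k$ such that $a:=m_j^{1/j}=j\ell_k$. Put $r_j=m_j/m_{j-1}$ and $r=\min\{r_j,k^3\}$. Log-convexity gives $r_j\ge a$. There are two cases.
\begin{itemize}
\item If $r=r_j$, the supremum defining $Q(r)$ is attained at the index $j$. So $Q(r)=j\log(r/a)\le r/\ell_k$, and also $r\ge\ell_k$.
\item If $r=k^3<r_j$, it is attained at an index at most $j$. So $Q(r)\le3k\log k$.
\end{itemize}
In both cases \eqref{many} gives $q(y)\le Cy(1/\ell_k+1/k)$ for $y\ge k^3$. Integrating over the intervals $[k^3,(k+1)^3]$, we obtain
\[
\int_1^n\frac{q(y)}{y^2}\,dy\le C\sum_{k=1}^n\frac1k\Big(\frac1{\ell_k}+\frac1k\Big)\le C\Lambda_n.\qedhere
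\]
\end{proof}

The following is a finite-degree version of the classical logarithmic integral argument; see Koosis \cite{koosis}. The constant $2/\pi$ will matter in Section 5.

\begin{lemma}\label{growth}
Let $q$ be even and measurable with $0\le q(y)\le A(1+|y|)$. Let $6\le n<\infty$ and $\tau=\frac2\pi\int_1^nq(y)y^{-2}dy$. If $p\in\Pol_n$ and $\int_\R|p|e^{-q}\,dy\le1$, then
\[
|p(z)|\le C(1+\tau)e^{\tau|\im z|}\qquad\text{for }z\in\mathbb C,\ |z|\le2,
\]
where $C$ depends only on $A$.
\end{lemma}

\begin{proof}
Expansion in Legendre polynomials gives
\[
\max_{[-n,n]}|p|\le\frac{(n+1)^2}{2n}\int_{-n}^n|p|\le e^{C_1n}.
\]
By the extremal growth property of Chebyshev polynomials, $|p(t)|\le e^{C_1n}(2|t|/n)^n$ for $|t|\ge n$. Put $\tilde q=q$ on $[-n,n]$ and $\tilde q(t)=(C_1+1)n+(n+2)\log(2|t|/n)$ elsewhere. Then $\int|p|e^{-\tilde q}\le2$ and $\int_{|t|>n}\tilde q(t)t^{-2}dt\le C$.

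For non-real $z$ with $|z|\le3$, let $P_z(t)=|\im z|/(\pi|t-z|^2)$ be the Poisson kernel. It is at most $\pi^{-1}|\im z|(t^{-2}+C|t|^{-3})$ for $|t|\ge6$. Poisson's and Jensen's inequalities give
\begin{align*}
\log|p(z)|\le\int P_z\log|p|&\le\log\int P_z|p|e^{-\tilde q}+\int P_z\tilde q\\
&\le\log\frac1{|\im z|}+\tau|\im z|+C .
\end{align*}
Finally, apply the sub-mean value inequality for $\log|p|$ on circles of radius $r=1/(1+\tau)$. The mean of $\log(1/|\im z|)$ on any such circle is at most $\log(2/r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Consider \eqref{example} with $X_0=0$. Under any control, $|X_t|\le Y_t:=\int_0^tv_r\,dr+Z_t$. By Dynkin's formula for $e^{-ct-Y_t}$, the cost is at least
\[
\Exp\int_0^\infty e^{-ct-Y_t}(c+v_t+\beta)\,dt=1,
\]
with equality when $s$ is constant. Thus $V(0)=1$. The average of the occupation measures of the two constant controls $(\pm1,2)$ is $w(y)\,dy\,\delta_{(\sgn y,2)}(du)$. It belongs to $\M_\infty$ and has cost $1$.

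We now change the speed and keep the distribution of the state fixed. Let $\varphi$ be a Borel function with $|\varphi|\le1$ and $\int\varphi\,p\,w\,dy=0$ for all $p\in\Pol_n$. Put
\[
\mu(dy,du)=w(y)\,dy\ \delta_{(\sgn y,\ 2+\varphi(y)\sgn y)}(du).
\]
This adds $\varphi f'$ to $L^uf$, so $\mu\in\M_n$. The cost of $\mu$ is $1+\int\varphi\,G\,w\,dy$, where $G(y)=e^{-|y|}\sgn y$. Optimizing over $\varphi$, the Hahn--Banach theorem gives, also for $n=\infty$,
\begin{equation}\label{dist}
V(0)-\rho_n(0)\ge\inf_{p\in\Pol_n}\int|G-p|\,w\,dy .
\end{equation}

It suffices to bound the right side for finite $n\ge6$. Comparing with $p=0$, we may assume $\int|p|w\le2/c$. Lemmas \ref{weight} and \ref{growth} then give $|p(z)|\le e^{C\Lambda_n}$ for $|z|\le1$. The holomorphic function $\tilde p=(p+\sinh)/\cosh$ obeys a bound of the same form, and $G-p=(\sgn-\tilde p)\cosh$ on $\R$. Take $r=\lceil C'\Lambda_n\rceil$ with $C'$ large. Then the Taylor polynomial of $\tilde p$ of degree $2r-2$ is within $2^{-r}$ of $\tilde p$ on $I=[-\frac12,\frac12]$.

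We test against Markov's sign function, defined by $S(\frac12\cos\vartheta)=\sgn\sin2r\vartheta$ for $0<\vartheta<\pi$. Its sine series has no frequency below $2r$, so $S$ is orthogonal on $I$ to $\Pol_{2r-2}$. Moreover,
\[
\Big|\int_IS\sgn y\,dy\Big|=\Big|\sum_{j=0}^{r-1}(-1)^j\Big(\cos\frac{j\pi}{2r}-\cos\frac{(j+1)\pi}{2r}\Big)\Big|=\tan\frac\pi{4r}.
\]
Consequently $\int_I|\sgn-\tilde p|\ge\frac\pi{4r}-2^{-r}\ge\frac1{4r}$. Since $w\ge\kappa$ on $I$, the right side of \eqref{dist} is at least $\kappa/\Lambda_n$.

For the last assertion take $h(x,s,v)=v-csx$. Since $s_tX_t\le Y_t$, every control has cost at least $\Exp\int_0^\infty e^{-ct}(v_t-cY_t)\,dt=-\int z\,d\nu$, again with equality when $s$ is constant. So \eqref{dist} holds with $G=\sgn$, and the argument above applies with $\tilde p=p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The equivalence follows from Theorems \ref{upper} and \ref{lower}. For the second statement let $k_0=2$ and $k_{i+1}=k_i^4$. Put $m_0=m_1=m_2=1$ and
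\[
m_k/m_{k-1}=k_{i+1}\qquad\text{for }k_i<k\le k_{i+1}.
\]
On this block of indices $m_k^{1/k}\le k_{i+1}$, so its even indices contribute at least $\frac14$ to $\sum m_k^{-1/k}$. By \eqref{numom}, the measure $\nu$ satisfies Carleman's condition $\sum_k(\int z^{2k}d\nu)^{-1/(2k)}=\infty$.

On the other hand $m_{2k_i}\ge k_{i+1}^{k_i}$, so $\ell_k\ge k_i/2\ge\kappa k^{1/4}$ for $2k_i\le k<2k_{i+1}$. Hence $\Lambda_\infty<\infty$, and $\rho_\infty(0)<V(0)$ in \eqref{example}.

Finally, relabel the jumps by $\zeta=\log(1+z)$. The L\'evy measure becomes a finite measure with all exponential moments. The coefficient $\eta=s(e^\zeta-1)$ is bounded in modulus by $2\zeta$ for $\zeta<1$ and by $e^\zeta$ for $\zeta\ge1$. These are the hypotheses on the jumps in \cite{serrano}, and the other data are bounded and Lipschitz.
\end{proof}

\section{Exact asymptotics for the follower problem}

In the setting of Theorem \ref{follower} we have $L^uf=f''+uf'$, and Lemmas \ref{moments} and \ref{band} apply. The value function is
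\[
V(y)=\tfrac12y^2-\tfrac12|y|+\tfrac34-\tfrac12e^{-|y|},\qquad V''(y)=1-\tfrac12e^{-|y|}.
\]
Indeed, this $\mathcal C^2$ function solves $2V-V''+|V'|=y^2$, and the feedback $u=-\sgn y$ attains it; see \cite{bsw}.

The optimal occupation density decays like $e^{-2|y|}$, whereas that of the opposite feedback $u=\sgn y$ decays like $e^{-|y|}$. In both halves of the proof, it is the second exponent that determines which frequencies polynomials of degree $n$ can resolve. Constants may now depend on an auxiliary parameter $\theta$, which will tend to $1$.

\begin{lemma}\label{sharpF}
Let $0<\theta<1$, let $n$ be even and let $\mu\in\M_n$. Then
\[
|F(t)|\le C\exp(-\kappa n^{1-\theta})\qquad\text{for }|t|\le\tfrac{2\theta^2}\pi\log n .
\]
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of degree $n$ of $\cosh\theta y$. Then $p''\le\theta^2p$. Also $|p'|\le\theta p$, because Taylor polynomials of the exponential of even degree are positive. Since $\theta+\theta^2<2$, \eqref{constraint} gives $\int p\,d\mu\le C$. Now $p$ increases with $|y|$, and $p(y)\ge\cosh\theta y-C$ for $|y|\le n/3$. Therefore
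\[
\int|y|^nd\mu\le Cn!\,\theta^{-n},\qquad\int_{|y|\le n/3}e^{\theta|y|}d\mu\le C,\qquad\mu(|y|>n/3)\le Ce^{-\theta n/3}.
\]

The function $F(t)=\int e^{ity}(2+t^2-iut)\,d\mu-1$ vanishes at $0$ together with its first $n$ derivatives. Taylor's formula gives $|F|\le Cn^22^{-n}$ on $J=[-\theta/2,\theta/2]$. Define $F_1$ like $F$, with the integral restricted to $|y|\le n/3$. Then $|F-F_1|\le C(1+t^2)e^{-\theta n/3}$ on $\R$. The function $H(z)=F_1(z)/(z^2+4)$ is holomorphic and bounded by $C$ in the strip $|\im z|<\theta$, and $|H|\le Ce^{-\kappa n}$ on $J$.

Map the strip to the unit disc by $\zeta=\tanh(\pi z/(4\theta))$. The harmonic measure $\omega$ of the image of $J$ is bounded below on a closed disc $|\zeta|\le r_0<1$ that contains this image. Comparison with $\log(1/|\zeta|)$ in the remaining annulus gives $\omega\ge\kappa(1-|\zeta|)$. At the image of a real point $t$, this is at least $\kappa e^{-\pi|t|/(2\theta)}$. The two-constants theorem now gives
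\[
|H(t)|\le C\exp\big(-\kappa n\,e^{-\pi|t|/(2\theta)}\big),
\]
and the lemma follows.
\end{proof}

To obtain the right constant we replace the positive kernel of Lemma \ref{krylov} by a signed one. It comes from the Beurling-type extremal majorant of $|y|$; see Vaaler \cite{vaaler} and Littmann \cite{littmann}.

\begin{lemma}\label{beurling}
For every $\tau\ge1$ there is $g$ with spectrum in $[-\tau,\tau]$ and $|g|\le C(1+y^2)$ such that
\[
2g-L^ug\le y^2\quad(|u|\le1),\qquad g(0)\ge V(0)-\frac{\pi^2}{12\tau^2}.
\]
\end{lemma}

\begin{proof}
Put
\[
B_1(y)=\frac{\cos^2\pi y}{\pi^2}\Big(1-|y|\sum_{j\ge0}\frac1{(|y|+j+\frac12)^2}\Big).
\]
The midpoint rule for the convex function $t^{-2}$ shows that $0\le B_1\le C/(1+y^2)$. The identity $\sum_{a\in\Z+1/2}(y-a)^{-2}=\pi^2/\cos^2\pi y$ gives
\[
|y|+2B_1(y)=\frac{\cos^2\pi y}{\pi^2}\Big(2+y\sum_{a\in\Z+1/2}\frac{\sgn a}{(y-a)^2}\Big).
\]
The right side has spectrum in $[-2\pi,2\pi]$, so $\hat B_1(\xi)=\xi^{-2}$ for $|\xi|\ge2\pi$. Since $B_1$ vanishes on $\Z+\frac12$, Poisson summation gives $\sum_j(-1)^j\hat B_1(2\pi j)=0$, that is, $\int B_1=\frac1{24}$.

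Let $\delta=2\pi/\tau$ and $B(y)=\delta B_1(y/\delta)$, and define
\[
g=V+V''*B-\delta^2/24 .
\]
We have $\int B=\delta^2/24$ and $1-\xi^2\hat B(\xi)=0$ for $|\xi|\ge\tau$. So $g$ has spectrum in $[-\tau,\tau]$. Since $V''\ge\frac12$, we also have $g(0)\ge V(0)-\delta^2/48$, which is the stated bound.

For $u=\pm1$, the function $S_u:=y^2-2V+L^uV=2(uV')^+$ is non-negative and convex, and $S_u''$ is a finite measure. Hence
\[
y^2-2g+L^ug=S_u+(S_u''-2)*B+\delta^2/12=S_u+S_u''*B\ge0 .
\]
The inequality is affine in $u$, so it holds for all $|u|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{follower}]
By Lemma \ref{moments} and monotonicity in $n$, it suffices to bound $V(0)-\rho_n(0)$ from above for even $n$, and $V(0)-\rho_n^*(0)$ from below.

\medskip\noindent\emph{Upper bound.} Fix $\theta\in(0,1)$, and take $g$ from Lemma \ref{beurling} with $\tau=\frac{2\theta^2}\pi\log n-1$. For $\mu\in\M_n$, Lemmas \ref{sharpF} and \ref{band} give
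\[
\int y^2d\mu\ge g(0)+\Def(g)\ge V(0)-\frac{\pi^2}{12\tau^2}-C\tau^{-3}.
\]
Letting $n\to\infty$ and then $\theta\uparrow1$, we obtain
\[
\limsup_{n\to\infty}\,(V(0)-\rho_n(0))\log^2n\le\pi^4/48.
\]

\noindent\emph{Lower bound.} Fix $\theta>1$, let $n$ be large, and put
\[
\tau=\frac{2\theta}\pi\log n,\qquad T=\theta\tau,\qquad\delta=\frac{2\pi}T .
\]
Let $f\in\Pol_n$ be feasible for the dual, and let $\Gamma=V(0)-f(0)$. By symmetry we may take $f$ even. Since $\pi^4/48<3$, we may also assume $\Gamma\le3/\log^2n$.

\smallskip\noindent\emph{Step 1: estimates on the real axis.} The constraint for $u=-1$ says that the polynomial $s=y^2-2f+f''-f'$ is non-negative. On $[0,\infty)$ put $R=V-f$ and $v=R+R'$. Then $(ve^{-2y})'=-se^{-2y}$ and $v(0)=\Gamma$. Since $v$ has polynomial growth,
\begin{equation}\label{gap}
\Gamma=\int_0^\infty s(y)e^{-2y}\,dy,\qquad0\le v\le\Gamma e^{2y}.
\end{equation}
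Integrating $(Re^y)'=ve^y$ gives $0\le R\le\Gamma e^{2y}$, and hence $|R'|\le\Gamma e^{2y}$. In particular $f\le V$. Since $V'(y)=y/2+O(y^2)$, we also have
\begin{equation}\label{real}
|f'(y)-y/2|\le C(y^2+\tau^{-2}),\qquad|y|\le1 .
\end{equation}

\smallskip\noindent\emph{Step 2: estimates in the complex plane.} Integrate the constraint for $u=+1$ against $e^{-\theta y}$ on $[0,\infty)$. Integration by parts gives
\[
(\theta^2+\theta-2)\int_0^\infty fe^{-\theta y}dy\ge(1+\theta)f(0)-2\theta^{-3}\ge-C .
\]
Together with $f\le V$, this shows that $\int_\R|f|e^{-\theta|y|}dy\le C$. Apply Lemma \ref{growth} with $q=\theta|y|$, and then Cauchy's estimates on discs of radius $1/\tau$. We get
\begin{equation}\label{complex}
|f'(z)|+|s(z)|\le C\tau^3e^{\tau|\im z|},\qquad|z|\le3/2 .
\end{equation}

The function $(f'(z)-z/2)e^{i\tau z}/(z+i/\tau)^2$ is holomorphic in the upper half of the unit disc. It is bounded by $C$ on the diameter, by \eqref{real}, and by $C\tau^3$ on the arc, by \eqref{complex}. The harmonic measure of the arc at $it$ is $\frac4\pi\arctan t\le2t$. The two-constants theorem gives
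\begin{equation}\label{imag}
|f'(it)-it/2|\le C(t+1/\tau)^2e^{(\tau+6\log\tau)t},\qquad0\le t\le\tfrac12 .
\end{equation}

\smallskip\noindent\emph{Step 3: a quadrature formula.} Let $G(z)=s(z)e^{-\sqrt\tau z^2}$, and let $a\in[1,1+\delta]$ be a multiple of $\delta$. Let $\gamma_\pm$ be the polygonal paths through $0$, $\pm\frac i2$, $a\pm\frac i2$, $a$. The residue theorem gives the following identity of Abel--Plana type:
\[
\int_0^aG\,dy-\delta\sum_{j=0}^{a/\delta-1}G\big((j+\tfrac12)\delta\big)=\int_{\gamma_+}\frac{G(z)\,dz}{1+e^{-iTz}}+\int_{\gamma_-}\frac{G(z)\,dz}{1+e^{iTz}} .
\]
Indeed, the two kernels add up to $1$, and the first has residue $1/(iT)$ at each node.

We have $G\ge0$ on $\R$ and $e^{-\sqrt\tau y^2}\le e^{1/\sqrt\tau}e^{-2y}$. By \eqref{gap}, the left side is therefore at most $e^{1/\sqrt\tau}\,\Gamma$.

On the right side, \eqref{complex} shows that the horizontal segments contribute $O(\tau^3e^{-(T-\tau)/2+\sqrt\tau/4})$ and the segments on $\operatorname{Re}z=a$ contribute $O(\tau^3e^{-3\sqrt\tau/4})$. Both are $O(\tau^{-3})$. Since $s(z)-s(-z)=-2f'(z)$, the two segments on the imaginary axis contribute
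\[
-2i\int_0^{1/2}\frac{f'(it)e^{\sqrt\tau t^2}}{1+e^{Tt}}\,dt=\int_0^{1/2}\frac{te^{\sqrt\tau t^2}}{1+e^{Tt}}\,dt+O(\tau^{-3})\ge\frac{\pi^2}{12T^2}-C\tau^{-3}.
\]
Here we used \eqref{imag}, the relation $T-\tau=(\theta-1)\tau$, and $\int_0^\infty t(1+e^t)^{-1}dt=\pi^2/12$. Hence, uniformly in $f$,
\[
\Gamma\ge(1-o(1))\frac{\pi^2}{12T^2}=(1-o(1))\frac{\pi^4}{48\,\theta^4\log^2n}.
\]
Letting $\theta\downarrow1$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{bang} T. Bang, The theory of metric spaces applied to infinitely differentiable functions, \emph{Math. Scand.} 1 (1953).
\bibitem{bsw} V. E. Bene\v{s}, L. A. Shepp and H. S. Witsenhausen, Some solvable stochastic control problems, \emph{Stochastics} 4 (1980).
\bibitem{bb} A. G. Bhatt and V. S. Borkar, Occupation measures for controlled Markov processes: characterization and optimality, \emph{Ann. Probab.} 24 (1996).
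\bibitem{bk} P. Bizeul and B. Klartag, Polynomial approximation in $L^2$ of the double exponential via complex analysis, arXiv:2502.07448.
\bibitem{bgq} R. Buckdahn, D. Goreac and M. Quincampoix, Stochastic optimal control and linear programming approach, \emph{Appl. Math. Optim.} 63 (2011).
\bibitem{fgr} G. Freud, A. Giroux and Q. I. Rahman, Sur l'approximation polynomiale avec poids $\exp(-|x|)$, \emph{Canad. J. Math.} 30 (1978).
\bibitem{hrs} K. Helmes, S. R\"ohl and R. H. Stockbridge, Computing moments of the exit time distribution for Markov processes by linear programming, \emph{Oper. Res.} 49 (2001).
\bibitem{henrion} D. Henrion, Density, determinacy, duality and a regularized moment-SOS hierarchy, arXiv:2512.05612.
\bibitem{jkl} E. R. Jakobsen, K. H. Karlsen and C. La Chioma, Error estimates for approximate solutions to Bellman equations associated with controlled jump-diffusions, \emph{Numer. Math.} 110 (2008).
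\bibitem{kw} F. Koehler and B. Wu, Constructive approximation under Carleman's condition, with applications to smoothed analysis, arXiv:2512.04371.
\bibitem{koosis} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{khj} M. Korda, D. Henrion and C. N. Jones, Convergence rates of moment-sum-of-squares hierarchies for optimal control problems, arXiv:1609.02762.
\bibitem{krylov} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000).
\bibitem{ks} T. G. Kurtz and R. H. Stockbridge, Existence of Markov controls and characterization of optimal Markov controls, \emph{SIAM J. Control Optim.} 36 (1998).
\bibitem{lgs} A. Lamperski, K. R. Ghusinga and A. Singh, Analysis and control of stochastic systems using semidefinite programming over moments, arXiv:1702.00422.
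\bibitem{lpz} J. B. Lasserre, T. Prieto-Rumeau and M. Zervos, Pricing a class of exotic options via moments and SDP relaxations, \emph{Math. Finance} 16 (2006).
\bibitem{littmann} F. Littmann, Entire majorants via Euler--Maclaurin summation, \emph{Trans. Amer. Math. Soc.} 358 (2006).
\bibitem{lub} D. S. Lubinsky, Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\R$, \emph{Israel J. Math.} 153 (2006).
\bibitem{pham} H. Pham, Optimal stopping of controlled jump diffusion processes: a viscosity solution approach, \emph{J. Math. Systems Estim. Control} 8 (1998).
\bibitem{rudin} W. Rudin, Division in algebras of infinitely differentiable functions, \emph{J. Math. Mech.} 11 (1962).
\bibitem{stl} C. Schlosser, M. Tacchi and A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436.
\bibitem{serrano} R. Serrano, On the LP formulation in measure spaces of optimal control problems for jump-diffusions, arXiv:1504.03392.
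\bibitem{vaaler} J. D. Vaaler, Some extremal functions in Fourier analysis, \emph{Bull. Amer. Math. Soc.} 12 (1985).
\end{thebibliography}

\end{document}
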